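\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Real}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tree}{\mathsf T}
\newcommand{\calK}{\mathcal K}
\newcommand{\calP}{\mathcal P}
\newcommand{\calF}{\mathcal F}
\newcommand{\calD}{\mathcal D}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ent}{Ent}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Learning deep basis independent models]{Learning deep basis independent models from point queries via low-rank tensor methods}
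\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study \textit{deep multi-ridge} functions on $\Real^d$. These are compositions of layers $u\mapsto Qu+\sum_i b_i\,g_i(A_iu)$ whose matrices and link functions are all unknown, and they include feedforward and residual neural networks. We bound a product of spectral norms, and place no other limit on the number of units or layers. For every fixed accuracy, we prove that $O(d^3)$ noisy, non-adaptive point queries and $O(d^6)$ arithmetic operations suffice to learn such a function in the Gaussian $L^2$ norm, even agnostically. Earlier guarantees of this generality are either exponential in the width, or have an exponent of $d$ that grows with the accuracy. The result covers all links whose gradients share a modulus of continuity. It also covers ReLU networks whose units are rarely near their kinks, and arbitrary ReLU networks with the same norm bound after a small random perturbation of the biases. The proof rests on a structure theorem: up to symmetrization and a small error, each Hermite tensor of the function is a sum of boundedly many tensors whose unfoldings along a binary tree have nuclear norm $O(\sqrt d)$. We also show that $\Omega(d^2)$ queries are necessary and that, under a standard cryptographic assumption, the running time cannot be polynomial in the inverse error.
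\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\noindent A function of many variables can be recovered from few of its values only if it has structure beyond smoothness. One of the best understood structures is that of a \textit{multi-ridge} function
\begin{equation}\label{eq:ridge}
f(x)=g(Ax),\qquad A\in\Real^{k\times d},\quad k\ll d .
\end{equation}
The model is non-parametric, since the link $g$ is unknown, and basis independent, since $A$ need not be sparse. Tyagi and Cevher \cite{TC} showed that it can be learned from a number of point queries polynomial in $d$, provided that the matrix $H^f=\E[\nabla f\nabla f^T]$ is well conditioned on its range. Their method collects gradients of $f$ in a matrix of rank $k$ and recovers this matrix by nuclear norm minimization.

Most large models in use today are built from the functions \eqref{eq:ridge}. Many of them are added to form a layer, and layers are composed. The low-rank structure of the gradients does not survive these operations. For instance, let $a_1,\dots,a_d$ be an orthonormal basis, let $x$ be standard Gaussian, and consider
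\begin{equation}\label{eq:example}
f(x)=\sin\Big(\frac1{\sqrt d}\sum_{i=1}^d\cos(a_i^Tx)\Big).
\end{equation}
Both layers have spectral norm one, and $f$ has variance of order one. By symmetry, $H^f$ is a multiple of the identity, and its trace is at most one. By the Poincar\'e inequality, a function of $k$ linear forms therefore explains a variance of at most $k/d$. There is no low-dimensional subspace to find.

In this paper we show that wide and deep models of this kind are still tractable, and that low rank is still the reason. The low-rank objects are now the summands of the higher derivatives of $f$.

\paragraph{\bf Previous work.} Query algorithms for \eqref{eq:ridge} were developed in \cite{CDDKP,FSV,TC}. They give uniform guarantees under positivity or conditioning assumptions. Without such assumptions, uniform recovery on the ball suffers from the curse of dimensionality already for $k=1$ \cite{MUV}. Work on richer models has taken two directions.

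The first direction is to identify the units. Chen, Klivans and Meka \cite{CKM} learn any ReLU network with one hidden layer from exact queries in polynomial time. Results for more layers \cite{DG,FKR,FFKR} need general position or frame conditions on the weights, and restrict the architecture. Some restriction is unavoidable, because networks of constant depth with polynomially large weights can compute pseudorandom functions \cite{CGKM}.

The second direction is to ask only for a good predictor. Polynomial regression learns any $\Lambda$-Lipschitz function to error $\eps$ under the Gaussian measure in time $d^{O(\Lambda^2/\eps^2)}$. Daniely, Srebro and Vardi \cite{DSV} learn random networks of constant depth under any input distribution on the sphere, again with an exponent that grows as $\eps\to0$. The closest result to ours is due to Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite[Corollary 1.9]{DKKTZ}. They use queries to learn norm-bounded ReLU networks of depth $L$ and width $m$ agnostically in time $\poly(d)\,2^{\poly(Lm/\eps)}$. Their method looks for a relevant subspace, so its guarantee for \eqref{eq:example} is exponential in $d$. Recent algorithms that use random examples treat particular models with nonlinear features \cite{TDPK,DKMRT}.

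\paragraph{\bf Our contributions.} We make three contributions.

First, we prove a structure theorem for the Hermite tensors of deep multi-ridge functions (Theorem \ref{thm:structure}). Its bounds depend on the architecture only through a product $\Lambda$ of spectral norms and the number $k$ of inputs of a unit. It uses only first derivatives of the links.

Second, we give an algorithm that learns all these functions agnostically from $O(d^3)$ noisy queries in time $O(d^6)$ (Theorem \ref{thm:main}). The exponents are absolute. The constants depend on $\Lambda$ and $\eps$, but not otherwise on the width or the depth. The weights may be degenerate in any way, and the learner does not need to know the architecture or the links. To the best of our knowledge, no published algorithm achieves a fixed exponent under spectral norm bounds, even for $\tanh$ networks with two hidden layers of width $d$.

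Third, we show that the number of queries is within a factor $d$ of optimal. We also show that a superpolynomial dependence on $1/\eps$ is necessary under a cryptographic assumption (Section \ref{sec:complexity}).

Several of our tools are borrowed. Expanding derivatives over trees is classical \cite{Butcher}. Our tensor subroutine is a sampled hierarchical singular value decomposition \cite{Grasedyck}, close to that of Nouy \cite{Nouy}. Such decompositions serve as improper agnostic learners in quantum tomography \cite{Bakshi,CMS}. The outer loop is the Frank--Wolfe method \cite{FW}, in the role that greedy approximation plays in \cite{LBW}. Tree tensor formats have been related to deep networks before \cite{CSS}, but there the leaves of the tree are input variables and the network must follow the tree. Our leaves are the slots of a derivative, and our networks may be fully connected.

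\paragraph{\bf Notation.} We write $\abs{\cdot}$ for the Euclidean norm. The symbols $\norm{\cdot}$, $\norm{\cdot}_F$, $\norm{\cdot}_*$ and $\norm{\cdot}_{S_p}$ denote the spectral, Frobenius, nuclear and Schatten norms. A \emph{contraction} is a linear map of spectral norm at most one, and $P_U$ is the orthogonal projection onto $U$. The standard Gaussian measure is $\gamma$. We write $\norm{\cdot}_p$ for the $L^p$ norm, applied to the Frobenius norm in the case of tensors.

The factors of a tensor product are called \emph{legs}, and $\Sym$ averages over all permutations of the legs. For $S\in(\Real^d)^{\otimes n}$ and $t\subseteq[n]=\{1,\dots,n\}$, the \emph{unfolding} $S^{(t)}$ is the matrix whose rows are indexed by the legs in $t$ and whose columns are indexed by the other legs.

The normalized Hermite tensors $H_n(x)\in(\Real^d)^{\otimes n}$ are determined by $\E[\phi H_n]=\E[\nabla^n\phi]/\sqrt{n!}$ for test functions $\phi$. We put
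\[
\widehat\phi_n=\E[\phi H_n],\qquad I(S)=\ip{S,H_n}.
\]
Then $\phi=\sum_nI(\widehat\phi_n)$ is an orthogonal expansion, and $\norm{I(S)}_2=\norm{\Sym S}_F$. For Lipschitz $\phi$ we use the following standard facts \cite{Janson,Gross,Pisier}:
\begin{gather}
\widehat\phi_n=n^{-1/2}\,\E[\nabla\phi\otimes H_{n-1}],\qquad \sum_n n\Vert\widehat\phi_n\Vert_F^2=\norm{\nabla\phi}_2^2,\label{eq:ibp}\\
\Ent(\phi^2)\le2\norm{\nabla\phi}_2^2,\qquad \norm{\phi-\E\phi}_p\le2\sqrt p\,\norm{\nabla\phi}_p\quad(p\ge2).\label{eq:lsi}
\end{gather}
We also use hypercontractivity: $\norm{q}_8\le7^{n/2}\norm q_2$ for a polynomial $q$ of degree at most $n$ in Gaussian variables.

\section{Setup and Assumptions}\label{sec:setup}

\paragraph{\bf Problem statement.} A \emph{deep multi-ridge function} is a function $f(x)=u_L$ computed by
\begin{equation}\label{eq:model}
u_0=x,\qquad u_l=Q_lu_{l-1}+B_l\,g_l(A_lu_{l-1})\in\Real^{d_l},\qquad l=1,\dots,L,
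\end{equation}
with $d_0=d$ and $d_L=1$. Layer $l$ has $m_l$ units. The matrix $A_l$ is a stack of nonzero blocks $A_{l,i}\in\Real^{k\times d_{l-1}}$, $i\in[m_l]$. The $i$-th entry of $g_l(A_lu_{l-1})$ is $g_{l,i}(z_{l,i})$, where $z_{l,i}=A_{l,i}u_{l-1}$ and $g_{l,i}:\Real^k\to\Real$ is the \emph{link} of the unit. The links may all be different, so they absorb any biases.

We have access to an oracle. Queried at $x\in\Real^d$, it returns an independent copy of a random variable $y(x)$ with mean $F(x)$. We assume that $\E\,y(x)^8\le V^8$ for $x\sim\gamma$, where $V\ge1$ is known. The function $F$ is otherwise arbitrary. We seek an explicit function $h$ that approximates $F$ in $L^2(\gamma)$ almost as well as the best model \eqref{eq:model}. The case where $y(x)$ is $f(x)$ plus Gaussian noise is included.

\paragraph{\bf Assumptions.} All links are $1$-Lipschitz, and
\begin{equation}\label{eq:gain}
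\norm{A_l}\le1,\qquad\norm{Q_l}\le1,\qquad\prod_{l=1}^L(1+\beta_l)\le\Lambda,\quad\text{where }\beta_l=\norm{B_l}.
\end{equation}
In particular, every $u_l$ is a $\Lambda$-Lipschitz function of $x$. The numbers $L$, $m_l$ and $d_l$ are arbitrary.

The model \eqref{eq:ridge} has one layer with one unit. A feedforward layer $u\mapsto\sigma(Wu+b)$ with a $1$-Lipschitz activation $\sigma$ has $k=1$, $Q=0$, $A=W/\norm W$, $B=\norm W\mathrm{Id}$, and links $t\mapsto\sigma(\norm Wt+b_i)/\norm W$. A feedforward network thus has $\Lambda=\prod_l(1+\norm{W_l})$, which is bounded when the depth and the spectral norms are. A residual network with $Q_l=\mathrm{Id}$ and $\beta_l\le\beta/L$ has a bounded $\Lambda$ at every depth.

\paragraph{\bf The Ansatz.} We need no lower bound on $H^f$. We ask only that the gradient of each link be nearly constant around most of the arguments that the link receives. Fix a positive function $\omega$ with $\omega(\tau)\to0$ as $\tau\to0$.
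\begin{quote}
For every unit $(l,i)$ and every $\tau\in(0,1]$, the following holds with probability at least $1-\omega(\tau)$ over $x\sim\gamma$. On the open ball of radius $\tau\norm{A_{l,i}}$ around $z_{l,i}(x)$, the link $g_{l,i}$ is $\mathcal C^1$, and any two values of $\nabla g_{l,i}$ are within distance $\omega(\tau)$.
\end{quote}
We write $\calF_d(k,\Lambda,\omega)$ for the class of functions \eqref{eq:model} that satisfy these assumptions and the Ansatz.

If the gradients of the links have a common modulus of continuity, then the Ansatz holds for all weights. For example, if they are $C_2$-Lipschitz, which is the smoothness assumed in \cite{TC}, we can take $\omega(\tau)=2C_2\tau$. For a ReLU unit $(a^Tu+b)_+$, it suffices that $u_{l-1}$ lie within distance $\tau$ of the hyperplane $a^Tu+b=0$ with probability at most $\omega(\tau)$. In the first layer this always holds with $\omega(\tau)=\tau$.

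\section{Oracle-based Low-Rank Learning of Deep Multi-Ridge Functions}\label{sec:scheme}

We first express point values as linear observations of Hermite tensors. We then introduce a low-rank model for these tensors and a sampling procedure adapted to it. The learning scheme applies this procedure repeatedly to a residual.

\subsection{Observation model}
Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent standard Gaussian vectors in $\Real^d$. Put $x(\xi)=n^{-1/2}\sum_i\xi_i$, and write $\xi_t=\bigotimes_{i\in t}\xi_i$ for $t\subseteq[n]$. Integrating by parts once in each $\xi_i$ gives $\E[\phi(x(\xi))\,\xi_{[n]}]=n^{-n/2}\,\E\nabla^n\phi$ for every test function $\phi$. Equivalently,
\begin{equation}\label{eq:split}
\E\big[\xi_{[n]}\,\big|\,x(\xi)=x\big]=\theta_nH_n(x),\qquad\theta_n=\sqrt{n!/n^n}\ \ge e^{-n/2}.
\end{equation}
Let $h$ be the current estimate and $r=F-h$ the residual. One query yields $Y(\xi)=y(x(\xi))-h(x(\xi))$, and \eqref{eq:split} shows that
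\begin{equation}\label{eq:obs}
\E\big[Y(\xi)\,\xi_{[n]}\big]=\theta_n\widehat r_n .
\end{equation}

\subsection{The low-rank model}
A \emph{tree} $\tree$ of order $n$ is an ordered rooted tree with leaves $1,\dots,n$ in which every internal node has two children. We identify a node with the set of leaves below it. There are at most $4^{n-1}$ trees of order $n$. Define the compact convex set
\begin{equation}\label{eq:K}
\calK_\tree=\Big\{S\in(\Real^d)^{\otimes n}:\ \norm S_F\le1,\ \ \Vert S^{(t)}\Vert_*\le\sqrt d\ \text{ for all nodes }t\text{ of }\tree\Big\}.
\end{equation}
This is a convex relaxation of the requirement that each of these unfoldings have rank at most $d$. For $N,M\ge1$, let
\[
\calP_{N,M}=\Big\{c+M\sum_\tree I(S_\tree):\ c\in\Real,\ S_\tree\in\calK_\tree\Big\},
\]
where the sum is over all trees of order at most $N$. We will see that deep multi-ridge functions are close to $\calP_{N,M}$.

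\begin{remark}
The Hermite tensors themselves do not have low rank. Let $S=d^{-1}\,\mathrm{Id}\otimes\mathrm{Id}$, a term of the kind that appears in the fourth Hermite tensor of \eqref{eq:example}. It lies in $\calK_\tree$ for the tree $((1,2),(3,4))$. However, the function $I(S)$ determines only $\Sym S$. The square unfolding of $\Sym S$ has a constant fraction of its energy spread evenly over about $d^2/2$ singular values. For this reason we do not try to recover the tensors $S_\tree$. We look for low-rank tensors that correlate with the residual, and we iterate.
\end{remark}

\subsection{Low-rank tensor sampling}\label{sec:sampling}
Fix a tree $\tree$ of order $n$ and an integer $s\ge d$. We build subspaces $U_t\subseteq(\Real^d)^{\otimes t}$ of dimension at most $s$, from the leaves upwards and with fresh samples at each node. For a leaf, $U_t=\Real^d$. For an internal node $t$ with children $t'$ and $t''$, we put $W_t=U_{t'}\otimes U_{t''}$. If $n=1$, we put $W_{[1]}=\Real^d$.

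Let $t$ be an internal node other than the root. We draw one \emph{center} $(\xi_i)_{i\notin t}$ and $s^2$ independent \emph{directions} $(\xi^j_i)_{i\in t}$. Let $\xi^j$ be the tuple formed by the center and the $j$-th direction, and let
\begin{equation}\label{eq:v}
v=\frac1{s^2}\sum_{j=1}^{s^2}Y(\xi^j)\,P_{W_t}\xi^j_t .
\end{equation}
We define $U_t\subseteq W_t$ as the span of $s$ independent copies $v_1,\dots,v_s$ of $v$.

At the root we draw $s^3$ independent tuples $\xi^j$ and set
\begin{equation}\label{eq:root}
\widetilde T=\frac1{s^3}\sum_{j=1}^{s^3}Y(\xi^j)\,P_{W_{[n]}}\xi^j_{[n]},\qquad\widetilde S=\widetilde T/\Vert\widetilde T\Vert_F,
\end{equation}
with $\widetilde S=0$ if $\widetilde T=0$.

Evaluating $I(\widetilde S)$ exactly may be expensive, so we use an unbiased substitute. We draw one more tuple $\xi$, let $\bar\xi=\frac1n\sum_i\xi_i$, and return the polynomial
\begin{equation}\label{eq:atom}
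w_\tree(x)=\theta_n^{-1}\Big\langle\widetilde S,\ \bigotimes_{i=1}^n\big(x/\sqrt n+\xi_i-\bar\xi\big)\Big\rangle .
\end{equation}

An orthonormal basis of $U_t$ is stored by its coordinates in $W_t$, which are at most $s^3$ numbers. The coordinates of $P_{W_t}\xi_t=P_{U_{t'}}\xi_{t'}\otimes P_{U_{t''}}\xi_{t''}$ are then computed recursively in $O(ns^3)$ operations, and so is a value of $w_\tree$. No array of size $d^n$ is formed.

\subsection{The learning scheme}
Algorithm \ref{alg:main} collects the steps. All of its query points can be drawn before any answer is seen, and each of them has distribution $\gamma$. As in \cite{FSV,TC}, the design consists of centers and directions. Here there are $O(d)$ centers with $O(d^2)$ directions each. The steps are large, so the noise is not amplified by a difference quotient.

\begin{algorithm}
\caption{Estimating $F$, given $N$, $M$, $V$ and $\eps\in(0,1)$}\label{alg:main}
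\begin{algorithmic}[1]
\State Set $G=V+20^NM$, \ $s=\lceil d\,(32NG^2/\eps^2)^4\rceil$, \ $\nu=\lceil(16G^2/\eps^2)^2\rceil$, \ $h_0=0$.
\For{$j=1,\dots,\nu$}
\State For each tree $\tree$ of order at most $N$, obtain $w_\tree$ from Section \ref{sec:sampling} with $h=h_{j-1}$.
\State Query a fresh point $x_0\sim\gamma$, and set $w_j=y(x_0)+M\sum_\tree w_\tree$.
\State Set $h_j=h_{j-1}+(w_j-h_{j-1})/j$.
\EndFor
\State Return $h=h_\nu$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Learning Scheme}\label{sec:analysis}

We first show that the low-rank model approximates the deep one, and then that Algorithm \ref{alg:main} learns the low-rank model. Throughout, $\eps\in(0,1)$.

\subsection{Low-rank structure of the Hermite tensors}
We allow an auxiliary Gaussian input $\eta\in\Real^{d'}$, which will later represent random biases. The main case is $d'=0$.

\begin{theorem}[Structure theorem]\label{thm:structure}
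Let $N=\lceil4\Lambda^2/\eps^2\rceil$. There is a number $M=M(k,\Lambda,\omega,\eps)$ such that for all $d\ge1$, $d'\ge0$ and $f\in\calF_{d+d'}(k,\Lambda,\omega)$,
\[
\E_\eta\,\dist\big(f(\cdot,\eta),\calP_{N,M}\big)^2\le\eps^2 .
\]
The distance is taken in $L^2(\gamma)$ on $\Real^d$.
\end{theorem}

The proof is in Appendices \ref{app:diagrams} and \ref{app:structure}. It writes a derivative of $f$ as a combination of tree-shaped products of contractions. Every subtree has Frobenius norm at most $\sqrt d$, however wide the layers are, and this gives the nuclear norm bound in \eqref{eq:K}. Since the links have only one derivative, we alternate differentiation with mollification. The logarithmic Sobolev inequality shows that the tensor built so far cannot concentrate on the units where mollification is inaccurate.

The value of $M$ given by this argument is extremely large. Under the smoothness assumption of \cite{TC} there is a much better bound, at the price of a mild dependence on $d$. It is proved in Appendix \ref{app:C2}.

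\begin{prop}\label{prop:C2}
Suppose that $d'=0$ and that the gradients of all links are $C_2$-Lipschitz, with $C_2\ge1$. Then the conclusion of Theorem \ref{thm:structure} also holds with
\[
\log M\le\poly(k,\Lambda,C_2,1/\eps)\sqrt{\log 2d}.
\]
\end{prop}

\subsection{Learning the low-rank model}
The next lemma says that the sampling procedure does almost as well as the best element of $\calK_\tree$, for an arbitrary residual. Its proof is in Appendix \ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $R=\norm{Y(\xi)}_8$. The tensor $\widetilde S$ in \eqref{eq:root} satisfies
\[
\E\ip{\widehat r_n,\widetilde S}\ \ge\ \max_{S\in\calK_\tree}\ip{\widehat r_n,S}-4n\,5^nR\,(d/s)^{1/4}.
\]
\end{lemma}

In Appendix \ref{app:FW} we deduce the following guarantee.

\begin{theorem}\label{thm:learn}
Algorithm \ref{alg:main} makes at most $q=(2^NMV/\eps)^{O(1)}d^3$ non-adaptive queries and uses $O(q^2)$ arithmetic operations. Its output is a polynomial $h$ that can be evaluated in $O(q)$ operations, and
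\[
\E\norm{F-h}_2^2\le\dist(F,\calP_{N,M})^2+\eps^2 .
\]
\end{theorem}

\subsection{Approximation of $f$}
Combining the two parts gives our main result.

\begin{theorem}[Main approximation theorem]\label{thm:main}
There is a constant $C=C(k,\Lambda,\omega,V,\eps)$ such that for every $d$, Algorithm \ref{alg:main} with suitable parameters makes at most $Cd^3$ non-adaptive queries, uses $O(C^2d^6)$ arithmetic operations, and returns $h$ with
\[
\big(\E\norm{F-h}_2^2\big)^{1/2}\ \le\ \inf_{f\in\calF_d(k,\Lambda,\omega)}\norm{F-f}_2+\eps .
\]
If the infimum is restricted to models whose links have $C_2$-Lipschitz gradients, then for every $\kappa\in(0,1]$ the constant $C$ can be replaced by
\[
V^{O(1)}\,d^{\kappa}\exp\big(\poly(k,\Lambda,C_2,1/\eps)/\kappa\big).
\]
\end{theorem}

For ReLU networks, the Ansatz can be exchanged for a perturbation of the biases. The weights remain arbitrary, and the learner does not see the perturbation.

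\begin{corollary}\label{cor:relu}
Let $\varsigma\in(0,1]$. Consider any model \eqref{eq:model} with $k=1$ that satisfies \eqref{eq:gain} and has links $g_{l,i}(t)=(t+b_{l,i}+\varsigma\eta_{l,i})_+$. Here the $b_{l,i}$ are arbitrary and the $\eta_{l,i}$ are independent standard Gaussians. Call this function $f_\eta$. With probability at least $1-\eps$ over $\eta$, the following holds for every oracle as in Section \ref{sec:setup}. Algorithm \ref{alg:main}, with parameters depending only on $\Lambda,\varsigma,V,\eps$, uses $O(d^3)$ queries and $O(d^6)$ operations, and
\[
\big(\E\norm{F-h}_2^2\big)^{1/2}\le\norm{F-f_\eta}_2+\eps .
\]
\end{corollary}

Both statements are proved in Appendix \ref{app:main}.

\begin{remark}
The uniform measure on $[0,1]^d$ is the image of $\gamma$ under the normal distribution function, applied in each coordinate. This map is one more layer of the form \eqref{eq:model}, with smooth links and $\beta_l=1$. Theorem \ref{thm:main} therefore also holds on the cube, with the Ansatz and the moment bound taken under the uniform measure.
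\end{remark}

\section{Information Complexity of Deep Multi-Ridge Learning}\label{sec:complexity}

Table \ref{tab:compare} compares Theorem \ref{thm:main} with earlier guarantees in the Gaussian $L^2$ norm. The first two rows need no Ansatz for ReLU units. The first row needs exact values of a function in the class, and the other rows are agnostic.

\begin{table}[!htp]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Method & Function class & Running time\\
\hline
\cite{CKM} & ReLU, one hidden layer, width $m$ & polynomial in all parameters\\
\cite{DKKTZ} & ReLU, depth $L$, width $m$ & $\poly(d)\,2^{\poly(Lm/\eps)}$\\
Regression & $\Lambda$-Lipschitz & $d^{O(\Lambda^2/\eps^2)}$\\
Theorem \ref{thm:main} & $\calF_d(k,\Lambda,\omega)$, any $L$ and $m$ & $O(d^6)$ for fixed $k,\Lambda,\omega,V,\eps$\\
\hline
\end{tabular}
\medskip
\caption{Guarantees for learning networks under the Gaussian measure.}\label{tab:compare}
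\end{table}

The freedom to choose the points appears to be essential. There are single ridge functions with smooth Lipschitz links for which statistical query and low-degree algorithms need an arbitrarily high power of $d$ independent examples \cite{DPLB}. The two propositions below, proved in Appendix \ref{app:lower}, describe limits that remain when queries are allowed.

\subsection{Dependence on the dimension}

\begin{prop}\label{prop:lower}
There are absolute constants $c,\eps_0>0$ and $d_0$ such that the following holds for $d\ge d_0$. Suppose that an algorithm observes $f$ with independent $\mathcal N(0,\sigma^2)$ noise at adaptively chosen points. Suppose that it achieves $\E\norm{f-h}_2^2\le\eps_0^2$ for every model with $k=1$, $L=2$, $\Lambda=4$ and $C_2=1$. Then it makes at least $c\sigma^2d^2$ queries in the worst case.
\end{prop}

For fixed accuracy and noise level, the minimax number of queries thus lies between the orders $d^2$ and $d^3$. Closing this gap from above would need more than Theorem \ref{thm:structure}. Indeed, for a tree of order three, $\calK_\tree$ is the whole unit ball of $(\Real^d)^{\otimes3}$.

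\subsection{Dependence on the accuracy}
The next statement is a rescaled form of the reduction in \cite{CGKM}. Its hypothesis follows from the decisional Diffie--Hellman assumption \cite{NR}.

\begin{prop}\label{prop:crypto}
Suppose that some family of pseudorandom functions is computed by majority circuits of constant depth and polynomial size. Then there is a constant $\Lambda$ for which the models with $k=1$ and $C_2=1$ cannot be learned to error $\eps$ in time $\poly(d,1/\eps)$. This holds even with exact queries and any polynomial-time evaluable output.
\end{prop}

\section{Conclusions}

Under a bound on spectral norms, wide and deep compositions of multi-ridge functions can be learned to any fixed accuracy from $O(d^3)$ point queries. The low-rank matrix of gradients that governs a single unit is replaced by a bounded number of tree tensors of effective rank $O(d)$.

The result has several limitations. The error is measured in $L^2$ and not uniformly, and the output is a polynomial and not a model of the form \eqref{eq:model}. The constants are far too large for practical use. We do not know whether $O(d^2)$ queries suffice for an efficient algorithm. We also do not know whether the Ansatz can be removed for ReLU networks with worst-case biases, or for general Lipschitz links.

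\appendix

\section{Diagrams}\label{app:diagrams}

Fix a model in $\calF_{d+d'}(k,\Lambda,\omega)$ with Gaussian input $X=(x,\eta)$. In this appendix, $\nabla$ and the $L^2$ norms refer to $X$. Let $J_l$ be the Jacobian of $u_l$, so that $\norm{J_l}\le\Lambda$. Put $\rho_{l,i}=\norm{A_{l,i}}\le1$ and $\zeta_{l,i}=z_{l,i}/\rho_{l,i}$.

\subsection{Definition and nuclear norms}
A \emph{gate} of layer $l$ is a diagonal $m_l\times m_l$ matrix with entries $\psi_i(\zeta_{l,i}(X))$, where the functions $\psi_i:\Real^k\to[-1,1]$ are measurable. For $K\ge1$, the gate is \emph{$(K,j)$-smooth} if every $\psi_i$ is $\mathcal C^j$ and its partial derivatives of orders $1,\dots,j$ are bounded by $K$.

A \emph{diagram} is a tensor-valued function of $X$ built as follows. We start from a constant vector of norm at most one. We then apply finitely many of the following operations, each to a single leg:
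\begin{enumerate}
\item a constant contraction into some Euclidean space;
\item a gate;
\item a \emph{branching} $e_i\mapsto e_i\otimes a_i$, where $(e_i)$ is the standard basis and the $a_i$ are constant vectors with $\abs{a_i}\le1$.
\end{enumerate}
All three operations are contractions, so $\norm{S(X)}_F\le1$ for every diagram $S$. A branching replaces a leg by two adjacent legs. The branchings of a diagram with $n$ legs therefore define a tree of order $n$. We call a diagram \emph{closed} if all its legs are $\Real^d$. We write $\#S$ for the number of gates in $S$. Finally, $\calD(K,j)$ is the set of diagrams with at most $K$ gates, all of them $(K,j)$-smooth.

\begin{lemma}\label{lem:nuclear}
A closed diagram with tree $\tree$ takes its values in $\calK_\tree$.
\end{lemma}

\begin{proof}
Fix $X$. Each node $t$ corresponds to a leg, created at the start or by a branching. Let $\Psi_t$ be the composition of all operations applied to this leg and its descendants after its creation. It is a contraction into $(\Real^d)^{\otimes t}$.

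We claim that $\norm{\Psi_t}_F^2\le d$. For a leaf this holds because $\Psi_t$ has rank at most $d$. For a node with children $t',t''$ we have $\Psi_t=(\Psi_{t'}\otimes\Psi_{t''})\Delta P$, where $\Delta$ is a branching and $P$ is a contraction. By induction,
\[
\norm{\Psi_t}_F^2\le\sum_i\abs{\Psi_{t'}e_i}^2\abs{\Psi_{t''}a_i}^2\le\norm{\Psi_{t'}}_F^2\le d .
\]

Operations on different legs commute, so we may perform the operations of $\Psi_t$ last. Then $S^{(t)}=\Psi_tZ$, where $Z$ is an unfolding of a diagram. Hence $\Vert S^{(t)}\Vert_*\le\norm{\Psi_t}_F\norm Z_F\le\sqrt d$.
\end{proof}

\subsection{Derivatives}
Let $S$ be a diagram whose gates are all $(K,j)$-smooth, with $j\ge1$. Let $\Gamma$ be one of its gates, belonging to layer $l=l(\Gamma)$, and let $b\in[k]$. We define a diagram $S_{\Gamma,b}$ with one more leg. We replace $\Gamma$ by the gate with functions $\partial_b\psi_i/K$. Directly after it, we insert the branching in which $a_i$ is the $b$-th row of $A_{l,i}/\rho_{l,i}$. The later operations act on the first of the two resulting legs. The new leg lies in $\Real^{d_{l-1}}$. The gates of $S_{\Gamma,b}$ are $(K,j-1)$-smooth, and $\#S_{\Gamma,b}=\#S$.

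The function $S$ is Lipschitz. By the product and chain rules, almost everywhere
\begin{equation}\label{eq:derivative}
\nabla S=K\sum_\Gamma\sum_{b=1}^kJ_{l(\Gamma)-1}^T\,S_{\Gamma,b}.
\end{equation}
In each term, the transposed Jacobian acts on the new leg, and this leg is then moved to the last position. In particular,
\begin{equation}\label{eq:gradbound}
\norm{\nabla S}_F\le kK^2\Lambda\qquad\text{for }S\in\calD(K,j),\ j\ge1 .
\end{equation}

Next we expand the Jacobians. By the Ansatz, for almost every $X$ all links are $\mathcal C^1$ near their arguments. Let $A_l^{[b]}$ be the matrix formed by the $b$-th rows of the blocks $A_{l,i}$; it is a contraction. Let $D_{l,b}$ be the gate with entries $\partial_bg_{l,i}(z_{l,i})$. Then $J_l=\Theta_l\cdots\Theta_1$, where
\[
\Theta_l=Q_l+\sum_{b=1}^kB_lD_{l,b}A_l^{[b]} .
\]
We write $B_l$ as $\beta_l$ times a contraction and multiply out. This gives
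\begin{equation}\label{eq:words}
J_l^T=\sum_w\lambda_w\,w,\qquad\sum_w\lambda_w\,c^{\abs w}=\prod_{i\le l}(1+ck\beta_i)\le\Lambda^{ck}\quad\text{for }c\ge1 .
\end{equation}
Here $\lambda_w\ge0$, and each \emph{word} $w$ is a product of constant contractions and of $\abs w$ gates $D_{i,b}$. The inequality is Bernoulli's.

\subsection{Mollification}
The gates $D_{l,b}$ need not be smooth, or even continuous. The next lemma replaces them by smooth ones.

\begin{lemma}\label{lem:attach}
For all $K\ge1$, $N\ge1$ and $\delta>0$ there is $K'=K'(K,N,\delta,k,\Lambda,\omega)$ with the following property. Let $S\in\calD(K,j)$ with $1\le j\le N$, and let $J_l^T$ act on one leg of $S$. Then $J_l^TS$ is within $L^2$ distance $\delta$ of a nonnegative combination of diagrams in $\calD(K',j)$ whose coefficients sum to at most $\Lambda^k$.
\end{lemma}

\begin{proof}
\emph{Step 1: rare events.} Let $\phi$ be Lipschitz, and let $E$ be an event with $\Prob(E)\le p<1$. We apply the entropy inequality $\E[\phi^2Z]\le\Ent(\phi^2)+\E[\phi^2]\log\E e^Z$ to $Z=\mathbf 1_E\log(1/p)$. Since $\E e^Z\le2$, the first inequality in \eqref{eq:lsi} gives
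\begin{equation}\label{eq:UI}
\E[\phi^2\mathbf 1_E]\le\frac{2\norm{\nabla\phi}_2^2+\norm\phi_2^2}{\log(1/p)} .
\end{equation}

\emph{Step 2: one gate.} Let a gate $D=D_{l',b}$ act on a leg of $S\in\calD(K,j)$. We drop the index $l'$. Fix a smooth probability density $\varphi$ with compact support in the open unit ball of $\Real^k$. For $\tau\in(0,1]$ with $\omega(\tau)<1$, let $\Gamma$ be the gate with functions
\[
\psi_i(\zeta)=\int\partial_bg_i\big(\rho_i(\zeta+\tau v)\big)\,\varphi(v)\,dv .
\]
It is $(C_{k,N}\tau^{-N},N)$-smooth for a constant $C_{k,N}\ge1$. By the Ansatz, there are events $E_i$ with $\Prob(E_i)\le\omega(\tau)$ such that
\[
\abs{D_{ii}-\Gamma_{ii}}\le\omega(\tau)+2\cdot\mathbf 1_{E_i}.
\]
We apply \eqref{eq:UI} to each entry of $S$, with the event $E_i$ given by the index $i$ of that entry on the leg in question. Summing over the entries and using \eqref{eq:gradbound}, we obtain
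\[
\norm{DS-\Gamma S}_2\le\omega(\tau)+2\left(\frac{2k^2K^4\Lambda^2+1}{\log(1/\omega(\tau))}\right)^{1/2}.
\]
The right side tends to zero with $\tau$ and involves no dimension. Hence, for every $\delta'>0$, the function $DS$ is within $\delta'$ of a diagram in $\calD(K'',j)$, where $K''$ depends only on $K,N,\delta',k,\Lambda,\omega$.

\emph{Step 3: words.} Choose an integer $\ell\ge1$ with $2^{-\ell}\Lambda^{2k}\le\delta/2$. By \eqref{eq:words} with $c=2$, the words with $\abs w>\ell$ contribute at most $\delta/2$ to $J_l^TS$, and we discard them. For each remaining word, we apply its factors to $S$ one at a time. At each gate we use Step 2 with $\delta'=\delta/(2\ell\Lambda^k)$ and the current value of $K$. The later factors are contractions, so the errors at most add. After at most $\ell$ uses of Step 2, we have a diagram in some $\calD(K',j)$ within $\delta/(2\Lambda^k)$ of $wS$. Since $\sum_w\lambda_w\le\Lambda^k$, the lemma follows.
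\end{proof}

\section{Proof of Theorem \ref{thm:structure}}\label{app:structure}

\begin{proof}
Let $\widehat f_n(\eta)=\E_x[f(x,\eta)H_n(x)]$. By \eqref{eq:ibp}, for each $\eta$ the part of $f(\cdot,\eta)$ of degree greater than $N$ has norm at most $\Lambda/\sqrt N\le\eps/2$. Put $\delta=\eps/(2N^2)$, and fix $1\le n\le N$.

\emph{Claim.} For $q=1,\dots,n$ there are numbers $K_q,\Omega_q\ge1$, depending only on $q,k,\Lambda,\omega,\eps$, with the following property. There are finitely many closed diagrams $S_\alpha\in\calD(K_q,N+1-q)$ with $q$ legs, and weights $\lambda_\alpha\ge0$ with $\sum_\alpha\lambda_\alpha\le\Omega_q$, such that
\begin{equation}\label{eq:claim}
\Big\Vert\widehat f_n-\Sym\sum_\alpha\lambda_\alpha\,\E_x\big[S_\alpha\otimes H_{n-q}(x)\big]\Big\Vert_{L^2(\eta)}\le q\delta .
\end{equation}

We use Bessel's inequality in the form
\begin{equation}\label{eq:bessel}
\norm{\E_x[Z\otimes H_j(x)]}_{L^2(\eta)}\le\norm Z_2,
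\end{equation}
which holds for every tensor-valued function $Z$ of $X$.

For $q=1$, \eqref{eq:ibp} gives $\widehat f_n=n^{-1/2}\,\E_x[\nabla_xf\otimes H_{n-1}]$. The vector $\nabla_xf$ is obtained by applying $J_L^T$ to the constant diagram $1\in\Real$ and then projecting $\Real^{d+d'}$ onto $\Real^d$. This projection is a constant contraction. Lemma \ref{lem:attach} with $j=N$ and \eqref{eq:bessel} now give \eqref{eq:claim} with $\Omega_1=\Lambda^k$.

Suppose that the claim holds for some $q<n$. By \eqref{eq:ibp},
\[
\E_x[S_\alpha\otimes H_{n-q}]=(n-q)^{-1/2}\,\E_x[\nabla_xS_\alpha\otimes H_{n-q-1}] .
\]
By \eqref{eq:derivative}, $\nabla_xS_\alpha$ is $K_q$ times a sum of at most $kK_q$ terms. Each term is obtained from a diagram in $\calD(K_q,N-q)$ by applying a transposed Jacobian to the new leg, projecting that leg onto $\Real^d$, and permuting the legs. The permutation has no effect under $\Sym$. Since $N-q\ge1$, we can apply Lemma \ref{lem:attach} to each term with accuracy $\delta/(kK_q^2\Omega_q)$. By \eqref{eq:bessel}, this adds at most $\delta$ to the error in \eqref{eq:claim}. The new diagrams are closed and have $q+1$ legs. Their total weight is at most $\Omega_{q+1}=kK_q^2\Lambda^k\Omega_q$. This proves the claim.

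Now take $q=n$, and let $M=\Omega_N\ge\Omega_n$. By Lemma \ref{lem:nuclear} and convexity, for each $\eta$ the tensor $\E_xS_\alpha$ lies in $\calK_\tree$, where $\tree$ is the tree of $S_\alpha$. We group the terms by their trees. Since $\calK_\tree$ is convex and contains $0$, we get
\[
\sum_\alpha\lambda_\alpha\E_xS_\alpha=M\sum_{\tree\text{ of order }n}S_\tree(\eta),\qquad S_\tree(\eta)\in\calK_\tree .
\]
We do this for every $n\le N$ and set $p_\eta=\widehat f_0(\eta)+M\sum_\tree I(S_\tree(\eta))\in\calP_{N,M}$. Then
\[
\big(\E_\eta\norm{f(\cdot,\eta)-p_\eta}_2^2\big)^{1/2}\le\eps/2+\sum_{n=1}^Nn\delta\le\eps .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:C2}}\label{app:C2}

\begin{proof}
\emph{Step 1: smooth links.} Suppose first that all gates $D_{l,b}$ are $(K,N)$-smooth. Then the induction in Appendix \ref{app:structure} can be run without error, using \eqref{eq:words} in place of Lemma \ref{lem:attach}. To bound the weights, let
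\[
\Phi_q=\sum_\alpha\lambda_\alpha\exp\big((1-q/n)\,\#S_\alpha\big)
\]
at stage $q$. By \eqref{eq:words} with $c=3$, we have $\Phi_1\le\Lambda^{3k}$. In the inductive step, $S_\alpha$ produces one diagram for each gate, each $b\in[k]$ and each word $w$. This diagram has weight at most $\lambda_\alpha K\lambda_w$ and has $\#S_\alpha+\abs w$ gates. Since $te^{-t/n}\le n$ for $t\ge0$, we obtain $\Phi_{q+1}\le nkK\Lambda^{3k}\Phi_q$. The final total weight is $\Phi_n$. Hence the part of the function of degree at most $N$ lies in $\calP_{N,M}$ with
\begin{equation}\label{eq:Msmooth}
M=(NkK\Lambda^{3k})^N .
\end{equation}

\emph{Step 2: a smooth model close to $f$.} Let $\tau\in(0,1]$. We define a model $\tilde f$ with the same matrices as $f$ and with links
\[
\tilde g_{l,i}(z)=\E_v\,g_{l,i}(z+\mu_{l,i}+\tau v),\qquad v\sim\mathcal N(0,\mathrm{Id}_k).
\]
The shifts $\mu_l$ are chosen layer by layer so that $\Delta_l=A_l(u_{l-1}-\tilde u_{l-1})-\mu_l$ has mean zero. The new links are $1$-Lipschitz. Differentiating the Gaussian density shows that Step 1 applies to $\tilde f$ with $K=(N/\tau)^N$.

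Let $p=2+\log d$ and $e_l=(\E\Vert J_l-\tilde J_l\Vert^p)^{1/p}$, so that $e_0=0$. The gradients of the coordinates of $\Delta_l$ are the rows $Z_j$ of the matrix $Z=A_l(J_{l-1}-\tilde J_{l-1})$. This matrix has $d$ columns, so
\[
\sum_j\abs{Z_j}^p\le\norm Z_F^2\norm Z^{p-2}\le d\norm Z^p .
\]
We apply the second inequality in \eqref{eq:lsi} to each coordinate of $\Delta_l$ and sum the $p$-th powers. This gives
\[
\big\Vert\max_j\abs{(\Delta_l)_j}\big\Vert_p\le2\sqrt p\,d^{1/p}e_{l-1}\le6\sqrt p\,e_{l-1}.
\]
The rows of the Jacobian of $g_l$ have disjoint supports, and the same holds for $\tilde g_l$. Therefore
\begin{align*}
\Vert\Theta_l-\tilde\Theta_l\Vert&\le\beta_l\max_i\abs{\nabla g_{l,i}(z_{l,i})-\nabla\tilde g_{l,i}(\tilde z_{l,i})}\\
&\le\beta_lC_2\sqrt k\,\big(\max_j\abs{(\Delta_l)_j}+\tau\big).
\end{align*}
From $J_l-\tilde J_l=\Theta_l(J_{l-1}-\tilde J_{l-1})+(\Theta_l-\tilde\Theta_l)\tilde J_{l-1}$ we get
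\[
e_l\le(1+\beta_l)e_{l-1}+\beta_l\Lambda C_2\sqrt k\,(6\sqrt p\,e_{l-1}+\tau).
\]
With $a=7\Lambda C_2\sqrt{kp}$, this implies $e_l+\tau\le(1+a\beta_l)(e_{l-1}+\tau)$. Hence $e_L\le\tau\Lambda^a$.

Choose $\tau=\eps\Lambda^{-a}/2$. By \eqref{eq:ibp}, the function $f-\tilde f$ is within $e_L\le\eps/2$ of a constant in $L^2$. The part of $\tilde f$ of degree greater than $N$ has norm at most $\eps/2$. Thus $\dist(f,\calP_{N,M})\le\eps$ with $M$ as in \eqref{eq:Msmooth}. The stated bound follows from $\log K=N\log(2N/\eps)+Na\log\Lambda$.
\end{proof}

\section{Proof of Lemma \ref{lem:sampling}}\label{app:sampling}

\begin{proof}
Let $T=\E[Y(\xi)\xi_{[n]}]$, which equals $\theta_n\widehat r_n$ by \eqref{eq:obs}. When we treat a node $t$, we condition on the samples used before, so that $W=W_t$ is fixed.

\emph{Step 1: moments.} The coordinates of $P_W\xi_t$ in an orthonormal basis of $W$ are at most $s^2$ orthonormal polynomials of degree at most $n$. By hypercontractivity and the triangle inequality in $L^4$, we have $\norm{P_W\xi_t}_8^2\le7^ns^2$. By H\"older's inequality, the vector $\Xi=Y(\xi)P_W\xi_t$ satisfies
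\begin{equation}\label{eq:Xi}
\norm\Xi_4\le3^nRs .
\end{equation}

Let $t$ be an internal node other than the root, and let $\bar v$ be the conditional mean of $\Xi$ given the center. By Bessel's inequality, $\abs{\bar v}^2$ is at most the conditional mean of $Y^2$. Hence $\norm{\bar v}_4\le R$. For $b$ independent copies of a centered random vector $Z$, we have $\E\abs{\sum_jZ_j}^4\le3b^2\,\E\abs Z^4$. We use this conditionally on the center, with $b=s^2$ and $Z=\Xi-\bar v$. It gives $\norm{v-\bar v}_4\le2\cdot3^{1/4}\norm\Xi_4/s$, and so
\begin{equation}\label{eq:v4}
\norm v_4\le4\cdot3^nR .
\end{equation}

\emph{Step 2: one node.} Let $\Sigma=\E[vv^T]$ and $\widetilde\Sigma=\frac1s\sum_jv_jv_j^T$. We have $P_WT^{(t)}=\E[v\,\xi_{[n]\setminus t}^T]$, and the entries of $\xi_{[n]\setminus t}$ are orthonormal. Bessel's inequality therefore gives
\[
\big(P_WT^{(t)}\big)\big(P_WT^{(t)}\big)^T\preceq\Sigma .
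\]
Let $P=P_{W_t}-P_{U_t}$ and $Z_t=PT^{(t)}$. The projection $P$ annihilates every $v_j$, so
\[
Z_tZ_t^T\preceq P\Sigma P=P(\Sigma-\widetilde\Sigma)P .
\]
It follows that $\E\norm{Z_t}_{S_4}^4\le\E\Vert\Sigma-\widetilde\Sigma\Vert_F^2\le\norm v_4^4/s$. By \eqref{eq:v4},
\begin{equation}\label{eq:Z}
\E\norm{Z_t}_{S_4}\le4\cdot3^nR\,s^{-1/4}.
\end{equation}

\emph{Step 3: the whole tree.} List the internal nodes other than the root as $t_1,\dots,t_q$, with children before parents. Let $\Pi_j$ be the product of the projections $P_{U_{t_i}}\otimes\mathrm{Id}$ over $i\le j$. These projections commute, since any two of them either have nested ranges or act on disjoint legs. We have $\Pi_0=\mathrm{Id}$ and $\Pi_q=P_{W_{[n]}}$. For $t=t_j$,
\[
\Pi_{j-1}-\Pi_j=(P_{W_t}-P_{U_t})\otimes P',
\]
where $P'$ is an orthogonal projection on the legs outside $t$.

Let $S\in\calK_\tree$. Then $\Vert S^{(t)}\Vert_{S_{4/3}}\le\Vert S^{(t)}\Vert_*^{1/2}\norm S_F^{1/2}\le d^{1/4}$. Telescoping and H\"older's inequality for Schatten norms give
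\begin{equation}\label{eq:telescope}
\ip{T,S}\le\norm{\Pi_qT}_F+d^{1/4}\sum_{j=1}^q\Vert Z_{t_j}\Vert_{S_4}.
\end{equation}

\emph{Step 4: the root.} Let $e=\Vert\widetilde T-\Pi_qT\Vert_F$. The tensor $\widetilde T$ is an average of $s^3$ independent terms with mean $\Pi_qT$, so \eqref{eq:Xi} gives $\E e\le3^nRs^{-1/2}$. Since $\widetilde S\in W_{[n]}$,
\[
\ip{T,\widetilde S}=\ip{\Pi_qT,\widetilde S}\ge\Vert\widetilde T\Vert_F-e\ge\norm{\Pi_qT}_F-2e .
\]
We combine this with \eqref{eq:Z}, \eqref{eq:telescope} and $q\le n-1$, and obtain
\[
\E\ip{T,\widetilde S}\ge\ip{T,S}-4n\,3^nR\,(d/s)^{1/4}.
\]
It remains to divide by $\theta_n$ and to note that $3\sqrt e\le5$.
\end{proof}

\section{Proof of Theorem \ref{thm:learn}}\label{app:FW}

\begin{proof}
There are at most $4^N$ trees of order at most $N$. The number of queries is therefore at most $q=\nu(1+N4^Ns^3)$, which is $(2^NMV/\eps)^{O(1)}d^3$. Each $h_j$ can be evaluated in $O(q)$ operations, so processing one query costs $O(q)$. The orthonormalization at a node costs $O(s^4)$. The total is $O(q^2)$.

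In \eqref{eq:atom}, the mean $\bar\xi$ is independent of the differences $\xi_i-\bar\xi$, and it has the law of $x/\sqrt n$ for $x\sim\gamma$. So the vectors $x/\sqrt n+\xi_i-\bar\xi$ are independent standard Gaussians whose normalized sum is $x$. Conditionally on $\widetilde S$, \eqref{eq:split} and hypercontractivity give
\[
\E_\xi\,w_\tree=I(\widetilde S),\qquad\big(\E_{x,\xi}\,w_\tree^8\big)^{1/8}\le\theta_n^{-1}7^{n/2}\le5^n .
\]
Hence $w_j$ has $L^8$ norm at most $G$, jointly over $x$ and the randomness of the algorithm. The same holds for $h_j$, which is the average of $w_1,\dots,w_j$. In particular, the quantity $R$ of Lemma \ref{lem:sampling} has expectation at most $2G$ in every round.

Let $p\in\calP_{N,M}$. We may assume that its constant term is $\E F$, since this choice minimizes $\norm{F-p}_2$. Consider round $j$, and let $r=F-h_{j-1}$. We have $\E\,y(x_0)=\E F$ and $\ip{r,I(S)}=\ip{\widehat r_n,S}$. We apply Lemma \ref{lem:sampling} to each tree, conditionally on the earlier rounds. This yields
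\[
\E\ip{r,p-w_j}\le M\,4^N\cdot4N5^N\cdot2G\,(d/s)^{1/4}\le8NG^2(d/s)^{1/4}\le\eps^2/4 .
\]
Moreover, $2\ip{r,p-h_{j-1}}\ge\norm r_2^2-\norm{F-p}_2^2$, and
\[
\norm{F-h_j}_2^2=\norm r_2^2-\frac2j\ip{r,w_j-h_{j-1}}+\frac1{j^2}\norm{w_j-h_{j-1}}_2^2 .
\]
Thus $\delta_j=\E\norm{F-h_j}_2^2-\norm{F-p}_2^2$ satisfies
\[
j\delta_j\le(j-1)\delta_{j-1}+\eps^2/2+4G^2/j .
\]
We sum over $j\le\nu$ and use $\sum_{j\le\nu}1/j\le2\sqrt\nu$. This gives $\delta_\nu\le\eps^2/2+8G^2/\sqrt\nu\le\eps^2$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:relu}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $N$ and $M$ from Theorem \ref{thm:structure} with $d'=0$ and accuracy $\eps/2$. Run Algorithm \ref{alg:main} with accuracy $\eps/2$. By Theorem \ref{thm:learn}, every $f$ in the class satisfies
\begin{equation}\label{eq:final}
\big(\E\norm{F-h}_2^2\big)^{1/2}\le\norm{F-f}_2+\dist(f,\calP_{N,M})+\eps/2\le\norm{F-f}_2+\eps .
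\end{equation}
For the second statement, take $M$ from Proposition \ref{prop:C2}, and use the inequality $a\sqrt{\log2d}\le\kappa\log2d+a^2/(4\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
We regard $(x,\eta)\mapsto f_\eta(x)$ as a model \eqref{eq:model} whose states are $(u_l,\eta)$. Let $E_l$ select the coordinates of $\eta$ that belong to layer $l$. The new matrices and links are
\[
A_l'=\tfrac12\begin{pmatrix}A_l&\varsigma E_l\end{pmatrix},\quad
B_l'=\begin{pmatrix}2B_l\\0\end{pmatrix},\quad
Q_l'=\begin{pmatrix}Q_l&0\\0&\mathrm{Id}\end{pmatrix},\quad
g'_{l,i}(t)=\big(t+\tfrac12b_{l,i}\big)_+ ,
\]
where the rows that carry $\eta$ are omitted in the last layer. Condition \eqref{eq:gain} holds with $\Lambda^2$ in place of $\Lambda$.

The variable $\eta_{l,i}$ is independent of $u_{l-1}$. So the argument of $g'_{l,i}$ has a density bounded by $2/(\varsigma\sqrt{2\pi})\le1/\varsigma$, and the Ansatz holds with $\omega(\tau)=2\tau/\varsigma$. We apply Theorem \ref{thm:structure} with accuracy $\eps^2/2$. By Markov's inequality, $\dist(f_\eta,\calP_{N,M})\le\eps/2$ with probability at least $1-\eps$. For every such $\eta$, \eqref{eq:final} holds with $f=f_\eta$.
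\end{proof}

\section{Proofs of Propositions \ref{prop:lower} and \ref{prop:crypto}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By the entropy estimates for the Grassmann manifold \cite{Szarek}, there is $c_1>0$ with the following property. For large $d$, there are at least $\exp(c_1d^2)$ orthogonal projections of rank $\lfloor d/2\rfloor$ whose pairwise Frobenius distances are at least $c_1\sqrt d$. For each such projection $P$, choose an orthonormal basis $(a_i)$ of its range, and let
\[
q_P(x)=\frac1{\sqrt d}\sum_i\big(\cos(a_i^Tx)-e^{-1/2}\big),\qquad f_P=b\sin(q_P/b),
\]
where $b\ge1$ is a constant. Each $f_P$ is a model with $k=1$, $L=2$, $\Lambda=4$ and $C_2=1$.

The second Hermite tensor of $q_P$ is $-P/\sqrt{2ed}$. So the functions $q_P$ are pairwise at $L^2$ distance at least $c_1/3$. Each $q_P$ is centered and $1$-Lipschitz, so $\norm{q_P}_4\le4$ by \eqref{eq:lsi}. Hence $\norm{f_P-q_P}_2\le\norm{q_P}_4^2/(2b)\le8/b$. For a large absolute constant $b$, the functions $f_P$ are therefore pairwise at distance at least $c_1/4$.

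Let $\eps_0=c_1/16$. By Markov's inequality, the function $f_P$ nearest to $h$ is the true one with probability at least $3/4$. Since $\abs{f_P}\le b$, each query adds at most $2b^2/\sigma^2$ to the Kullback--Leibler divergence between the laws of the transcript under two projections. By Fano's inequality, the number of queries is at least $c\sigma^2d^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crypto}]
Let $\Pi:\{0,1\}^d\to\{0,1\}$ be a circuit from the family. Let $\chi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Put $\delta=1/(100d)$. Write each gate of $\Pi$ as $\chi$ applied to an integer affine form, and feed the values $\chi(x_i/\delta)$ into the resulting network. Call its output $\widetilde\Pi(x)\in[0,1]$. Define
\[
\varrho(x)=\chi\Big(\sum_{i=1}^d\chi\big(\abs{x_i}/\delta-1\big)-d+1\Big),\qquad f_0=\chi(\widetilde\Pi+\varrho-1).
\]
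Let $\pi(x)=(\mathbf 1_{x_i>0})_{i\le d}$. If $\varrho(x)>0$, then all $\abs{x_i}>\delta$, and so $\widetilde\Pi(x)=\Pi(\pi(x))$. It follows that $f_0(x)=\Pi(\pi(x))\,\chi(\varrho(x))$ for every $x$. A query to $f_0$ can thus be answered with one query to $\Pi$. Moreover, $\varrho(x)=1$ with probability at least $0.98$.

After padding with identity links, $f_0=v_L$, where $v_0=x$ and $v_l=\sigma_l(W_lv_{l-1})$. Here $L$ is constant and $\sigma_l$ acts coordinatewise. There is $H=\poly(d)$, $H\ge1$, that bounds $\norm{W_l}$ and the Lipschitz constants of all $\sigma_{l,i}$ and $\sigma_{l,i}'$. Let $\alpha_0=1$ and $\alpha_l=\alpha_{l-1}^2/H^3$, and set
\[
A_l=W_l/H,\qquad B_l=\mathrm{Id},\qquad Q_l=0,\qquad g_{l,i}(t)=\alpha_l\,\sigma_{l,i}(Ht/\alpha_{l-1}).
\]
These links and their derivatives are $1$-Lipschitz, and $u_l=\alpha_lv_l$. So $f=\alpha_Lf_0$ is a model with $k=1$, $C_2=1$ and $\Lambda=2^L$, and $1/\alpha_L=\poly(d)$.

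Suppose that a learner runs in time $\poly(d,1/\eps)$, and run it on $f$ with $\eps=\alpha_L/10$. By Markov's inequality, rounding $h(x)/\alpha_L$ predicts $\Pi(\pi(x))$ at a fresh Gaussian point with probability at least $0.9$. For a truly random function, polynomially many queries give a success probability of at most $1/2+o(1)$. This contradicts pseudorandomness.
\end{proof}

\end{document}
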